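# Min-max control strategies for single machine family scheduling with a continuous delay budget: PSPACE-hardness for two classes with a setup time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known feedback strategies for single machine family scheduling with generalized due dates react to past delays, but are computed as if no further delay could occur. This report studies strategies that also anticipate delays. A job of class $k$ may be prolonged by any fraction of a bound $w_k$, the fractions add up to at most $\Gamma$, and the worst-case cost is minimized. If all nonzero $w_k$ are equal, an open-loop schedule is optimal. For every fixed rational ratio $w_2/w_1>1$, determining the optimal cost up to a unit gap is PSPACE-complete, with data in binary. This holds already for two classes, unit processing times and one nonzero setup time. In the same setting, with $N$ jobs, the optimal first decision can switch $2^{\Omega(N)}$ times as the starting time varies. By contrast, with all-or-nothing delays, fixed processing times and a fixed number of classes, the problem is polynomial.

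## 1 Introduction

Aicardi, Giglio and Minciardi [1] and Giglio [6] treat family scheduling on an unreliable machine as a control problem. The class of the next job and its processing time are given as functions of the current state, time included. The four lemmas of [5] carry out the underlying dynamic program on nondecreasing piecewise linear functions. The resulting strategies correct for delays that have already occurred, but each decision is optimized for a future without delays. The question addressed here is whether the approach extends to strategies that also guard against the delays still to come.

Delays are described by the budgeted set of Bertsimas and Sim [2], with one bound $w_k$ for each class. The answer depends on whether these bounds differ.

- If all nonzero $w_k$ are equal, the problem reduces to a deterministic one, and feedback does not improve the worst-case cost (theorem 1).
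- With two classes and any fixed rational ratio $w_2/w_1>1$, determining the optimal cost up to a unit gap is PSPACE-complete (theorem 3). The optimal strategy can have exponentially many switches (theorem 4). Both results use unit processing times, one nonzero setup time and large numbers.
- The hardness comes from *fractional* delays. If each job is either undisturbed or fully delayed, the same instances are solvable in polynomial time (theorem 2).

Adaptive scheduling under a budget was studied for the makespan on parallel machines in [3]. PSPACE-completeness of multi-stage problems with a discrete budget is proved in [7] and, for a large family of problems, in [8]. In [7] it is also shown that two-stage mixed integer programs with a continuous budget in the constraints are $\Sigma_3^p$-hard. These results concern problems that are NP-hard without uncertainty. Here both the nominal problem and its discrete-budget version are polynomial.

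The closest work in method is the PSPACE-hardness proof for one-clock priced timed games by Fearnley, Ibsen-Jensen and Savani [4]. Three ideas are taken from it: truth assignments are represented by time intervals, waiting evaluates a quantifier, and a minimum with an auxiliary function erases unwanted intervals. Their gadgets let the maximizing player choose between edges, which gives the maximum of two functions. A machine has no such choice. It can only add delay, and an early delay reaches every job that a later one does. A different construction is therefore needed.

Section 2 contains the definitions, section 3 six lemmas with their proofs, and section 4 two examples. The upper bounds are derived in section 5 and the lower bounds in section 6.

## 2 Definitions

Throughout, $y^+=\max\{y,0\}$ and $\operatorname{clip}(y)=\min\{y^+,1\}$.

**Definition 1** (the model of [5, 6]). There are classes $P_1,\dots,P_K$ with $N_1,\dots,N_K$ jobs, and $N=\sum_k N_k$. Jobs are executed without preemption or idle time.

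- The $i$-th executed job of $P_k$ has due date $dd_{k,i}$, nondecreasing in $i$, and weight (cost per unit of tardiness) $\alpha_{k,i}$.
- Its processing time $\tau\in[pt_k^{\rm low},pt_k^{\rm nom}]$ is chosen at cost $\beta_k(pt_k^{\rm nom}-\tau)$.
- A job of $P_k$ that follows one of $P_h$ requires a setup of duration $st_{h,k}$ and cost $sc_{h,k}$. Both are zero for $h=k$ and for the first job ($h=0$).

All data are nonnegative rationals written in binary.

**Definition 2.** Rationals $w_1,\dots,w_K,\Gamma\ge0$ are also given. After the controller has chosen $k$ and $\tau$, the machine prolongs the job by $w_ku$, where $u\in[0,1]$. The values $u$ add up to at most $\Gamma$, and each is observed when its job ends.

Let $\mathsf s=(n_1,\dots,n_K,h)$ record the numbers of completed jobs and the last class. At time $t$, with residual budget $\gamma$, the *min-max cost-to-go* is

$$
J_{\mathsf s}(t,\gamma)=\min_{k,\tau}\ \max_{0\le u\le\min\{1,\gamma\}}\Big\{sc_{h,k}+\beta_k(pt_k^{\rm nom}-\tau)+\alpha_{k,n_k+1}(t'-dd_{k,n_k+1})^++J_{\mathsf s'}(t',\gamma-u)\Big\}. \tag{1}
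$$

Here $k$ ranges over the unfinished classes, $t'=t+st_{h,k}+\tau+w_ku$, and $\mathsf s'$ is the next discrete state. The cost-to-go is zero when all jobs are done. By induction it is continuous, so the extrema are attained.

In the initial state with budget $\Gamma$, the cost-to-go is written $J(t)$. It is written $J(t\mid k)$ if the first job is required to belong to $P_k$. Delays are called *all-or-nothing* if $u$ is further restricted to $\{0,1\}$.

**Definition 3.** The *gap problem* is to distinguish $J(0)\le Z$ from $J(0)\ge Z+1$, given an instance and a rational $Z$. An instance is *basic with ratio $\rho$* if:

- $K=2$ and $pt_k^{\rm low}=pt_k^{\rm nom}=1$;
- there are no setup costs, and $st_{2,1}$ is the only nonzero setup time;
- $w_2=\rho w_1>0$ and $\Gamma=N_2$.

**Definition 4.** A *profile* is a bounded, continuous, nondecreasing function on $\mathbb R$. Its *oscillation* is its supremum minus its infimum. For a *price* $r>0$, put

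$$
M_rf(x)=\sup_{y\ge x}\{f(y)-r(y-x)\},\qquad \Lambda_r[s,y](x)=y-r(s-x)^+ .
$$

The operator $M_r$ is the machine's counterpart of the minimization in lemma 1 of [5]. It is monotone, and it commutes with finite maxima and with the addition of constants. Moreover,

$$
M_r\Lambda_{r'}[s,y]=\Lambda_r[s,y]\quad(r\le r'),\qquad M_rf\ge\Lambda_r[s,f(s)]\quad(f\text{ nondecreasing}). \tag{2}
$$

**Definition 5.** A *program* transforms a finite list of profiles $(f_i)$ by instructions of two kinds, with rational data.

- A *combination* forms a new list in which each entry has the form $\min_{i\in I}(f_i+c_i)$, with $I\neq\emptyset$.
- A *sweep at price $r$* replaces every entry $f$ by $M_rf$.

There is at least one sweep. The first price is at most $1/2$, and each later price is at most half the preceding one.

**Definition 6.** A *register with content $\kappa$* is the pair of profiles

$$
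g(x)=\kappa,\qquad h(x)=\kappa+\min\{8,(x-8)^+\}.
$$

A *staircase* is a piecewise linear profile with rational data and slopes in $\{0,1/2\}$, constant on $(-\infty,0]$ and on $[4,\infty)$.

## 3 Lemmas

Let $W=\max_kw_k$ and $\bar\alpha=\sum_{k,i}\alpha_{k,i}$.

**Lemma 1.** The function $J_{\mathsf s}(t,\gamma)$ is nondecreasing in $t$ and in $\gamma$, and is $\bar\alpha$-Lipschitz in $t$. The maximum in (1) is attained at $u=\min\{1,\gamma\}$ if $w_k=W$, and at $u=0$ if $w_k=0$.

*Proof.* The first sentence follows by backward induction, with the total weight of the unfinished jobs as Lipschitz constant. It settles the case $w_k=0$. The case $w_k=W$ follows from the inequality

$$
J_{\mathsf s}(t+Wd,\gamma-d)\ge J_{\mathsf s}(t,\gamma)\qquad(0\le d\le\gamma),
$$

which is also proved by backward induction.

Fix $k$, $\tau$ and a reply $u$ at $(t,\gamma)$. At $(t+Wd,\gamma-d)$ use the reply $u'=\min\{u,\gamma-d\}$, and put $d'=d+u'-u\in[0,\gamma-u]$. The residual budget is then smaller by $d'$, and the job ends later by $Wd-w_k(u-u')\ge Wd'$. Hence neither its tardiness nor the next cost-to-go decreases. ∎

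The *$a$-copy* of a program, for $a>0$, is obtained by halving its prices and multiplying the constants of its combinations by $a/2$.

**Lemma 2.**

(i) Let $Tf(x)=y+\frac a2f\big(\frac{x-s}a\big)$, with $s,y$ arbitrary. If a program maps $(f_i)$ to $(o_j)$, then its $a$-copy maps $(Tf_i)$ to $(To_j)$.

(ii) Let a program have last price $R$. If two input lists agree on $[p,q]$ and all their entries have oscillation at most $\Delta$, then the outputs agree on $[p,q-2\Delta/R]$.

*Proof.* Part (i) follows from $M_{r/2}T=TM_r$ and the corresponding identity for combinations.

For (ii), neither instruction increases the largest oscillation in the list. Thus $M_rf(x)$ depends only on the values of $f$ on $[x,x+\Delta/r]$. The reciprocals of the prices add up to at most $2/R$. ∎

**Lemma 3.** For every staircase $S$, the function $\kappa+S$ can be obtained from a register with content $\kappa$ by a combination, a sweep at price $1/2$, and a combination. The instructions do not depend on $\kappa$. Any number of staircases and registers can share the sweep.

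*Proof.* For $q\in[0,4]$,

$$
\min\{h,\,g+8-q\}=\kappa+\max\{0,\Lambda_1[16-q,8-q]\}.
$$

By (2), the sweep turns this function into $\kappa+\min\{8-q,(x-q)^+/2\}$. It leaves $g$ unchanged. If $q_1,q_2,\dots$ are the left ends of the rising segments of $S$, then

$$
S(x)=\min\Big\{S(4),\ \min_i\big[S(q_i)+(x-q_i)^+/2\big]\Big\}.
$$

Truncating $(x-q_i)^+/2$ at $8-q_i\ge4$ does not alter this minimum, because $S$ rises by at most 2. ∎

The next lemma runs one program on two different inputs at the cost of a single additional sweep. Put $s_0=2$ and $s_1=3$.

**Lemma 4.** Let $\Pi$ be a program on a list of registers, with last price $2R$. Put $r=R/64$ and $a=r/8$, and let $\delta_{i,0},\delta_{i,1}\in[0,r/2]$ be rational. There is a program, consisting of the three instructions of lemma 3 followed by the $a$-copy of $\Pi$, with the following property. For all contents $\kappa_i$ and for $b=0,1$, each output $\tilde o$ satisfies

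$$
\tilde o(x)=rs_b+\frac a2\,o^{(b)}\Big(\frac{x-s_b}a\Big)\qquad\big(s_b\le x\le s_b+\tfrac38\big), \tag{3}
$$

where $o^{(b)}$ is the corresponding output of $\Pi$ on the contents $2(\kappa_i+\delta_{i,b})/a$.

*Proof.* Note that $r\le1/256$. Put $y_{i,b}=rs_b+\delta_{i,b}$, and use lemma 3 to produce

$$
g_i'=\kappa_i+\max\Big\{0,\ \max_b\Lambda_{1/2}[s_b,y_{i,b}]\Big\},\qquad
h_i'=\max\Big\{g_i',\ \kappa_i+\max_b\Lambda_{1/2}[s_b+2r,\,y_{i,b}+\tfrac r2]\Big\}.
$$

These functions have oscillation at most $4r$. On $[2,\frac52]$ the terms $\Lambda_{1/2}$ with $b=1$ are negative. On $[3,\frac72]$ those with $b=0$ are at most $3r\le y_{i,1}$. Therefore, on $[s_b,s_b+\frac12]$,

$$
g_i'=\kappa_i+y_{i,b},\qquad h_i'=g_i'+\min\{4a,(x-s_b-8a)^+/2\}.
$$

This is the image of a register with content $2(\kappa_i+\delta_{i,b})/a$ under the map $T$ with $s=s_b$ and $y=rs_b$. Run the $a$-copy, whose last price is $R$, on the pairs $(g_i',h_i')$. Since $2\cdot4r/R=1/8$, the two parts of lemma 2 give (3). ∎

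Put $r_n=2^{-7n-1}$, $\theta_0=1/4$ and $\theta_n=r_n\theta_{n-1}/16$. Then $2^{n+1}\theta_n\le1/2$ for all $n\ge 0$.

**Lemma 5.** Let $Q_1,\dots,Q_n\in\{\min,\max\}$. Let $\delta_{i,j,b}\ge0$ be rationals, for $1\le i\le p$, $1\le j\le n$ and $b\in\{0,1\}$, with $\sum_j\max_b\delta_{i,j,b}\le\theta_n$ for every $i$. A program on $p+1$ registers, with last price $r_n$ and one output $o$, can be constructed in polynomial time so that the following holds. If $\kappa_0=0$, and

$$
\kappa_i\ge0,\qquad \kappa_i+\sum_j\max_b\delta_{i,j,b}\le\theta_n\qquad(1\le i\le p),
$$

then

$$
o(x)^+=r_n\operatorname{clip}\big(x-\tfrac12+2^{n+1}v\big),\qquad
v=\mathop{Q_1}_{b_1}\cdots\mathop{Q_n}_{b_n}\ \min_{1\le i\le p}\Big(\kappa_i+\sum_j\delta_{i,j,b_j}\Big). \tag{4}
$$

*Proof.* Let $n=0$. Apply lemma 3 to $S(x)=\min\{x^+,4\}/2-1/4$, and take $o=\min\{1/2,\min_{i\ge1}(\kappa_i+S)\}$. Register 0 supplies the constant. Since $0\le v\le1/4$, this satisfies (4).

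For $n\ge1$ the induction step has three parts. Put

$$
R=r_{n-1}/2,\qquad r=r_n=R/64,\qquad a=r/8,\qquad\eta=aR.
$$

Then $\theta_n=\frac a2\theta_{n-1}\le r/2$. Let $v_b$ be the value of the expression in (4) when $b_1=b$ is fixed.

*First part: evaluating both cases.* Take the program for $Q_2,\dots,Q_n$ and the numbers $2\delta_{i,j,b}/a$, $j\ge2$. Apply lemma 4 to it, with $\delta_{i,b}=\delta_{i,1,b}$ and $\delta_{0,b}=0$. The induction hypothesis applies for both values of $b$. Define

$$
z_b=s_b+\tfrac32a-2^{n+1}v_b\in[s_b+a,\ s_b+\tfrac32a].
$$

By (3), $(\tilde o(x)-rs_b)^+=(\eta-R(z_b-x))^+$ on $[s_b,z_b]$. The right side vanishes at $s_b$, and $\tilde o$ is nondecreasing. Hence

$$
\tilde o(z_b)=rs_b+\eta,\qquad \tilde o(x)\le rs_b+\big(\eta-R(z_b-x)\big)^+\quad\text{for all }x\le z_b. \tag{5}
$$

*Second part: isolating the two results.* With the first sweep, also produce from register 0 the zero function and the three staircases

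$$
\max\Big\{\eta,\ \max_{b\in I}\Lambda_{1/2}[s_b,rs_b+\eta]\Big\},\qquad\emptyset\ne I\subseteq\{0,1\}.
$$

Carry them through the $a$-copy as extra entries of the list. By (2), the staircases become $\ell_I=\max\{\eta,\max_{b\in I}\Lambda_R[s_b,rs_b+\eta]\}$. A combination and a sweep at price $r$ now give $f_I=M_r\min\{\tilde o,\ell_I\}$.

Put $U_b=\Lambda_r[z_b,rs_b+\eta]$. Then $\min\{\tilde o,\Lambda_R[s_b,rs_b+\eta]\}\le U_b$, as the following cases show.

- For $x\ge z_b$, the second entry of the minimum equals $U_b(x)$.
- For $s_b-a\le x\le z_b$, the first entry is at most $U_b(x)$, by (5) and $r(z_b-x)\le3ra\le\eta$.
- For $x\le s_b-a$, the second entry is at most $U_b(x)$, since $r(z_b-x)\le3r(s_b-x)\le R(s_b-x)$.

So $\min\{\tilde o,\ell_I\}\le\max\{\eta,\max_{b\in I}U_b\}$, and $M_r$ fixes the right side. Conversely, (2) at the point $z_b$ gives $f_I\ge U_b$ for $b\in I$. Thus

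$$
\max\{\eta,f_I\}=\max\Big\{\eta,\ \max_{b\in I}U_b\Big\}. \tag{6}
$$

*Third part: applying $Q_1$.* Let $f=f_{\{0,1\}}$ if $Q_1=\max$, and $f=\min\{f_{\{0\}},f_{\{1\}}\}$ if $Q_1=\min$. For $x\le2$ one has $U_b(x)=\eta+r(x-\frac32a+2^{n+1}v_b)$. By (6),

$$
(f(x)-\eta)^+=r\big(x-\tfrac32a+2^{n+1}v\big)^+\qquad(x\le2).
$$

Take $o=\min\{r,\ f-\eta-r(1-3a)/2\}$. Since $1-3a>0$, this satisfies (4) for $x\le2$. Since $o(2)=r$, it does so for all $x$.

The program has $2n+1$ sweeps and lists of length $O(n+p)$. The accumulated scale factors have $O(n^2)$ bits, so the construction takes polynomial time. ∎

The last lemma realizes programs as scheduling instances.

**Lemma 6.** Fix a rational $\rho>1$. Consider a program that has $L-1$ sweeps, ends with a sweep, and uses lists of length at most $s$. Suppose that on registers with content 0 it outputs two profiles $o_1,o_2$. Given a rational $\varepsilon>0$, one can construct in polynomial time a basic instance with ratio $\rho$ and $N=O(Ls^4)$ jobs, and rationals $\omega>0$, $E^*$, $\mu$, such that

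$$
0\le J(\omega x_0\mid k)-E^*-\mu x_0-o_k(x_0)\le\varepsilon\qquad(k=1,2;\ \ 0\le x_0\le16). \tag{7}
$$

*Proof.* The proof has six parts. The program is first read as a game on a layered graph, and the current vertex is then encoded by a counter. The third part implements the counter by the number of setups, and the fourth fixes the constants. The last two parts compare costs and strategies.

*First part: the game.* For $1\le l<L$, let the layer $V_l$ consist of the entries of the list just before the $l$-th sweep from the end, and let $\pi_l$ be the price of that sweep. Let $V_L$ consist of two terminal vertices, carrying the functions $0$ and $(x-8)^+$, and put $\pi_L=1$. Then $\pi_1<\dots<\pi_L$.

Both terminal functions are fixed by $M_1$, and the input registers are combinations of them. Consecutive combinations compose to a single one. So the function $f_u$ at a vertex $u\in V_{l-1}$, for $2\le l\le L$, has the form

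$$
f_u=\min_{e=(u,v)}\big(c(e)+M_{\pi_l}f_v\big)
$$

for suitable edges $e$ into $V_l$, with costs $c(e)$. Let $V_0$ consist of a source with two edges of cost 0, one for each output. Finally, add one constant to all edge costs to make them nonnegative. This adds a common constant to $o_1$ and $o_2$, which does not affect the statement.

In round $l$ of the game, the controller follows an edge $e_l$ into $v_l\in V_l$, and the machine then chooses $x_l\ge x_{l-1}$. The payoff to the machine is

$$
Y=\sum_{l=1}^L\big(c(e_l)-\pi_l(x_l-x_{l-1})\big)+f_{v_L}(x_L).
$$

If the first edge is the one for $o_k$, the value of the game is $o_k(x_0)$.

Every nonterminal $f_v$ is constant on $[16,\infty)$, and in round $L$ it is optimal not to move. Hence the machine has an optimal strategy that keeps $x_l\le16$. Put

$$
\mu=\frac\rho{\rho-1}-\pi_1,\qquad C=\sum_ec(e)+8+\frac{16\rho}{\rho-1}.
$$

It follows that

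$$
\mu x_0+o_k(x_0)\le C\qquad(0\le x_0\le16). \tag{8}
$$

*Second part: the counter.* Number the vertices consecutively, layer by layer, giving 0 to the source and the last number $v^*$ to the terminal $(x-8)^+$. Vertex $v$ is represented by the value $4v$ of a counter $m$, initially 0. The game is laid out as a sequence of *items*.

At a *step of length* $d\in\{1,2\}$, the controller either leaves $m$ unchanged or adds $d$. At a *checkpoint* of round $l$, each integer of the window from $m_-=4\min V_{l-1}$ to $m_+=4\max V_l+2$ is either forbidden or allowed with a fee.

Round $l$ treats its edges one after another. For $e=(u,v)$, it contains steps of lengths $1,2,\dots,2,1$ with sum $4(v-u)$, each followed by a checkpoint. This checkpoint allows the multiples of 4, and the value obtained from $4u$ by taking all the steps of $e$ so far. All fees are zero, except that the first checkpoint charges $c(e)$ at $4u+1$.

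Suppose forbidden values are avoided. A counter at a multiple of 4 can then move only at the first step of $e$, and only from $4u$. Once it has moved, it must take all the remaining steps and reach $4v$.

After all its edges, round $l$ has a checkpoint that allows only the values $4v$ with $v\in V_l$, free of charge. A *rate item* follows if $l<L$, and the *end item* if $l=L$. Thus the choices that avoid forbidden values correspond exactly to the paths of the game, and their fees are the edge costs. For any choices, the counter lies in the window of every checkpoint up to and including the first forbidden value.

In round 1, the edge for $o_2$ is treated first.

*Third part: the jobs.* Write A for a job of $P_1$ and B for a job of $P_2$. The instance is a concatenation of blocks, whose types determine $N$. Put

$$
\nu=32N,\qquad st_{2,1}=\sigma=\nu\omega,\qquad w_1=16\omega,\qquad w_2=16\rho\omega,\qquad\Gamma=N_2.
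$$

By lemma 1, it may be assumed throughout that the machine delays every B as much as it can. Let $x$ be $x_0$ plus the total delay of the A jobs so far, including the current job, divided by $\omega$. Then $0\le x\le16N$, and so $\omega x\le\sigma/2$.

The blocks, their *regular orders* and their *nominal costs* are as follows. The large number $\Omega$ is fixed later.

| Block | Regular order | Nominal cost | Change of $m$ |
|---|---|---|---|
| toll$(i,c)$ | ABA | $c$ | 0 |
| | BAA, only if $m<i$ | $0$ | 0 |
| step$_1(c)$ | ABBA | $c$ | 0 |
| | BABA | $0$ | 1 |
| step$_2(c)$ | AABBBA | $12\Omega+c$ | 0 |
| | BABABA | $12\Omega$ | 2 |
| rate$(\pi)$ | A | $\pi x+\pi\nu m$ | 0 |
| end | A, then $N_1$ jobs B | $(\nu(m-4v^*)+x-8)^+-x+16N+\frac{\nu m+\rho x_0}{\rho-1}$ | 0 |

The *reference run* starts at time 0, uses the first order of every block, and delays no A. A setup occurs at each occurrence of BA. So $m$ is the number of setups in the completed blocks in excess of the reference run.

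Consider a block preceded by $q$ jobs, and let $T_p$ be the completion time of its $p$-th job in the reference run. A job is specified by the pair (weight, due date). With a further large number $H$, put

$$
\mathsf G_p=(H,\ q+p+\tfrac12),\qquad \mathsf F_c=(H,\ T_2-c/H).
$$

| Block | Jobs of $P_1$, in order | Jobs of $P_2$, in order |
|---|---|---|
| toll$(i,c)$ | $(H/\sigma,\ T_2+(i+\frac12)\sigma)$, $\mathsf G_3$ | $\mathsf F_c$ |
| step$_1(c)$ | $\mathsf G_2$, $\mathsf G_4$ | $\mathsf F_c$, $\mathsf G_3$ |
| step$_2(c)$ | $\mathsf G_2$, $(8\Omega,\ q+\frac52)$, $\mathsf G_6$ | $(2\Omega,\ q+\frac32)$, $(18\Omega+2c,\ q+\frac72)$, $\mathsf G_5$ |
| rate$(\pi)$ | $(\pi/\omega,\ T_1)$ | none |
| end | $(1/\omega,\ T_1+4v^*\sigma+8\omega)$ | $\mathsf G_2,\dots,\mathsf G_{N_1}$, $\big(\frac1{(\rho-1)\omega},\ T_{N_1+1}-16N(\rho-1)\omega\big)$ |

A step of length $d$ becomes a block step$_d$. The rate item of round $l$ becomes rate$(\pi_{l+1}-\pi_l)$, and the end item becomes the end block.

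Each checkpoint receives a penalty $\Phi\ge C$. Let $\phi(m)$ be its fee if $m$ is allowed, and $\Phi$ otherwise. The checkpoint becomes the blocks

$$
\text{toll}\big(i,\ \Phi+\phi(i)-\phi(i-1)\big),\qquad m_-<i\le m_+.
$$

Their constants are nonnegative. For $m$ in the window, their least nominal cost is $\phi(m)-\phi(m_-)+\Phi(m-m_-)$.

A round has $O(s^2)$ edges, an edge has $O(s)$ checkpoints, and a checkpoint has $O(s)$ blocks. The end block at most doubles the number of jobs, up to a constant. Hence $N=O(Ls^4)$.

*Fourth part: the constants.* Several nominal costs contain an unwanted multiple of $m$. Its coefficient is $\Phi$ for a checkpoint, $\pi\nu$ for rate$(\pi)$, and $\nu/(\rho-1)$ for the end item. These terms are cancelled by the constants of the steps.

Let $\lambda_j$ be the sum of the coefficients of the items after the $j$-th. If item $j$ is a step of length $d$, give it the constant $c=d\lambda_j$. Let $\Psi_j$ be the nominal cost of the first $j$ items, without the terms $12\Omega$, plus $\lambda_j$ times the counter after item $j$. Then $\Psi_0=0$, and $\Psi_j-\Psi_{j-1}$ splits as follows.

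| Item $j$ | Constant part $E_j$ | Remaining part |
|---|---|---|
| step of length $d$ | $d\lambda_j$ | $0$ in both orders |
| checkpoint, $m$ in its window | $-\phi(m_-)-\Phi m_-$ | at least $\phi(m)$, with equality for the cheapest regular orders |
| rate$(\pi)$ | $0$ | $\pi x$ |
| end | $16N$ | $(\nu(m-4v^*)+x-8)^+-x+\frac{\rho x_0}{\rho-1}$ |

The penalties are chosen from the last checkpoint to the first. If item $j$ is a checkpoint, its penalty is

$$
\Phi=C+\lambda_j(4v^*+2)+\sum_{j'>j}|E_{j'}|. \tag{9}
$$

Put $E=\sum_jE_j$, and let $S\ge1$ be the number of blocks step$_2$. Choose $\Omega$ at least as large as $|E|+C$ and every block constant $c$. Put

$$
H=2(12S+1)\Omega,\qquad E^*=12S\Omega+E.
$$

In any run, the job in overall position $p$ ends in $[p,p+\xi]$, where $\xi=16\omega+N(\sigma+w_2)$. Choose $\omega$ so small that:

- $\xi\le1/8$ and $NH\xi\le\varepsilon$;
- every weight with $\omega$ or $\sigma$ in its denominator is at least $H$;
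- every due date defined through $T_p$ is within $1/4$ of $q+p$.

This is possible because $c/H\le1/26$. The due dates of each class are then positive and nondecreasing. Each application of (9) increases the numbers by at most a polynomial factor, so all data have polynomially many bits.

*Fifth part: actual costs.* Call a run *regular* if it executes the blocks one after another, each in a regular order.

The three jobs of a block step$_2$ other than $\mathsf G_2,\mathsf G_5,\mathsf G_6$ are called *light*. Every other job has a *limit* $q+p$, where $p$ is the index of $\mathsf G_p$ or of the time $T_p$ in its due date. A job in a position beyond its limit costs at least $H/2$.

Suppose all limits are met. The last job of each class in a block has a limit inside that block, so the blocks are executed one after another. Except in step$_2$, the limits permit only the tabulated orders. In step$_2$ they permit seven orders. If completion times were equal to positions, their costs would be the following.

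| AABBBA | BABABA | ABABBA | ABBABA | ABBBAA | BAABBA | BABBAA |
|---|---|---|---|---|---|---|
| $12\Omega+c$ | $12\Omega$ | $14\Omega+c$ | $13\Omega$ | $21\Omega$ | $13\Omega+c$ | $20\Omega$ |

Actual costs are no smaller. Hence, if one of the last five orders occurs, the run costs at least $(12S+1)\Omega$.

Suppose that none of these five orders occurs. Exactly $\Gamma$ jobs precede the final string of $N_1$ jobs B, so the budget does not restrict the machine before that string. The relevant completion times are as follows.

- A job $\mathsf F_c$ in second position ends at $T_2+\sigma m+\omega x$. Its cost lies in $[c,c+H\xi]$.
- In the order BAA of toll$(i,c)$, the first A ends at $T_2+\sigma(m+1)+\omega x$. It costs 0 if $m<i$, and at least $H/2$ otherwise.
- The A of a rate block or of the end block ends at $T_1+\sigma m+\omega x$.
- The final string exhausts the budget, of which the A jobs have used $(x-x_0)/16$. So the last job ends at $T_{N_1+1}+\sigma m+\omega x-\rho\omega(x-x_0)$.

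The last two formulas give exactly the tabulated costs of the rate and end blocks. All other jobs with a limit are on time, and the light jobs have weight at most $H$. Consequently, a regular run costs between its nominal cost and its nominal cost plus $\varepsilon$. Every other run costs at least $(12S+1)\Omega\ge E^*+C$.

*Sixth part: strategies.* Suppose a regular run first meets a forbidden value at item $j$. All nominal costs remain nonnegative when the terms $12\Omega$ are removed. So, by (9), the run costs at least

$$
12S\Omega+\Psi_j-\lambda_j(4v^*+2)\ \ge\ 12S\Omega+\sum_{j'\le j}E_{j'}+\Phi-\lambda_j(4v^*+2)\ \ge\ E^*+C.
$$

A regular run without forbidden values determines a play of the game, in which $x_l$ is the value of $x$ at the end of round $l$. Its final counter is $4v^*$ or $4v^*-4$, so $(\nu(m-4v^*)+x_L-8)^+=f_{v_L}(x_L)$. Summation by parts gives

$$
-\sum_{l=1}^L\pi_l(x_l-x_{l-1})=\pi_1x_0+\sum_{l<L}(\pi_{l+1}-\pi_l)x_l-x_L.
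$$

By the fourth part, the nominal cost of the run is therefore at least $E^*+\mu x_0+Y$. Equality holds if the tolls are passed in their cheapest regular orders. The run begins with B exactly when it uses the edge for $o_2$.

For the upper bound in (7), the controller takes the edge for $o_k$ in round 1. At the start of each later round $l$, it selects an edge that is optimal at $x_{l-1}$. It implements these edges by the cheapest regular orders. All delays of A jobs in a round count as one move of the machine, so $Y\le o_k(x_0)$.

For the lower bound, the machine delays an A only in a rate block. There it makes its optimal move of the game, as long as the run has been regular and free of forbidden values. The move is at most 16 and is therefore admissible. If the run remains so to the end, then $Y\ge o_k(x_0)$. Otherwise the run costs at least $E^*+C$, which suffices by (8). ∎

## 4 Examples

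### 4.1 Example 1

This example separates the three notions of worst-case cost. There are two jobs A and one job B, all with fixed processing time 2, and no setups. The pairs (weight, due date) are $(2,2)$ and $(1,6)$ for the jobs A, and $(3,7)$ for B. Let $w_1=1$, $w_2=2$ and $\Gamma=1$.

Starting with B costs at least 4. If the first job is A and it is delayed by $u$, the worst total cost is $3-u$ for the order AAB and $2+u$ for ABA. Hence

$$
J(0)=\max_{0\le u\le1}\min\{3-u,\ 2+u\}=\tfrac52 .
$$

The best fixed order has worst-case cost 3. With all-or-nothing delays, feedback achieves 2.

### 4.2 Example 2

This example illustrates lemma 3. For a register with content 0,

$$
M_{1/2}h=\min\{8,x^+/2\},\qquad M_{1/2}\min\{h,6\}=\min\{6,(x-2)^+/2\}.
$$

Cutting the top of a ramp thus moves its foot after the sweep. The combination

$$
\min\big\{M_{1/2}h,\ \ M_{1/2}\min\{h,6\}+\tfrac12,\ \ 1\big\}
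$$

rises on $[0,1]$ and on $[2,3]$. One ramp has been turned into two without taking a maximum of two profiles.

## 5 Application to single machine scheduling – Upper bounds

Call a job *vulnerable* if its class has $w_k>0$.

**Theorem 1.** Suppose $w_k\in\{0,W\}$ for every $k$. Consider the deterministic problem in which the $j$-th vulnerable job executed is prolonged by $W\operatorname{clip}(\Gamma-j+1)$. Its optimal cost is $J(t)$, and any of its optimal schedules, executed in open loop, is min-max optimal.

*Proof.* By lemma 1, these delays attain every maximum in (1). So $J(t)$ is the deterministic optimum. Under any admissible delays, the first $j$ vulnerable jobs are prolonged by at most $W\min\{j,\Gamma\}$ in total. Hence no job of a fixed schedule ends later than it does in the deterministic problem. ∎

In this case the delay depends only on the discrete state and the chosen class. It acts as an additional setup time, and the lemmas of [5] apply as before.

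The next theorem uses a standard grid approximation and a state count in the manner of [9]. Put $\Theta=\bar\alpha W+\max_k\beta_k(pt_k^{\rm nom}-pt_k^{\rm low})$.

**Theorem 2.**

(i) $J(0)$ can be computed within $\varepsilon$ in space polynomial in the input length and $\log(1/\varepsilon)$.

(ii) For fixed $K$, it can be computed within $\varepsilon$ in time polynomial in the input length and $\Theta/\varepsilon$.

(iii) Let $K$ be fixed and $pt_k^{\rm low}=pt_k^{\rm nom}$ for all $k$. The optimal cost can be computed exactly in polynomial time if delays are all-or-nothing, or if the hypothesis of theorem 1 holds.

*Proof.* Let $D$ be a positive integer. In (1), restrict $u$ to the multiples of $1/D$, and $\tau$ to the points that divide its interval into $D$ equal parts.

By lemma 1, rounding $u$ down loses at most $\bar\alpha W/D$ for the machine. Rounding $\tau$ down costs the controller at most $\beta_k(pt_k^{\rm nom}-pt_k^{\rm low})/D$. By induction, the restricted recursion differs from $J$ by at most $N\Theta/D$. Take $D=1+\lceil N\Theta/\varepsilon\rceil$.

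The restricted game has $2N$ moves, each described by polynomially many bits. Depth-first evaluation proves (i).

A reachable state is determined by its discrete part, the number of transitions between each ordered pair of classes, and the total delay and compression of each class. There are $(2ND)^{O(K^2)}$ possibilities, which proves (ii).

For (iii), all-or-nothing delays are the case $D=1$. In the deterministic problem of theorem 1, the discrete state and the numbers of transitions already determine the time. ∎

## 6 Application to single machine scheduling – Two classes with setup

**Theorem 3.** For every fixed rational $\rho>1$, the gap problem for basic instances with ratio $\rho$ is PSPACE-complete.

*Proof.* Membership follows from theorem 2(i) with $\varepsilon=1/3$.

Deciding the truth of a fully quantified Boolean formula with matrix in conjunctive normal form is PSPACE-complete [10]. Let such a formula have $n\ge1$ variables and $p\ge1$ clauses. Take $Q_j=\max$ for an existential variable and $Q_j=\min$ for a universal one. Put $\delta_{i,j,b}=\theta_n/n$ if giving variable $j$ the value $b$ satisfies clause $i$, and $\delta_{i,j,b}=0$ otherwise. With all contents zero, the number $v$ in (4) is 0 for a false formula and at least $\theta_n/n$ for a true one.

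List the output $o$ of lemma 5 twice, and append a sweep at price $r_n/2$. By (4), the supremum defining $M_{r_n/2}o(0)$ is attained at $\frac32-2^{n+1}v$. Therefore

$$
o_1(0)=o_2(0)=r_n\big(\tfrac14+2^nv\big).
$$

Apply lemma 6 with $\varepsilon=2^{n-1}r_n\theta_n/n$. A false formula gives $J(0)\le E^*+r_n/4+\varepsilon$, and a true one gives $J(0)\ge E^*+r_n/4+2\varepsilon$. Dividing all weights by $\varepsilon$ makes the gap equal to 1. ∎

The procedure of [5, 6] stores each cost-to-go and each strategy interval by interval. The last theorem bounds the size of any such description from below, with no complexity assumption.

**Theorem 4.** For every rational $\rho>1$ and every $n\ge 1$, there is a basic instance with ratio $\rho$ and $O(n)$ jobs, and there are $2^n$ disjoint intervals of starting times, such that for each interval:

- $J$ is not affine on it;
- $P_2$ is the only optimal first class at its left end;
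- $P_1$ is the only optimal first class at its right end.

*Proof.* Let $\Pi_0$ replace a register $(g,h)$ by $(g+1,h)$ and then sweep at price $1/2$. On content 0, its outputs are $o_1=1$ and $o_2=\min\{8,x^+/2\}$. The interval $[0,4]$ has three properties: $\min\{o_1,o_2\}$ is not affine on it, $o_2<o_1$ at its left end, and $o_1<o_2$ at its right end.

Obtain $\Pi_n$ from $\Pi_{n-1}$ by lemma 4, with all $\delta_{i,b}=0$. Since $4a\le3/8$, formula (3) turns each subinterval of $[0,4]$ with these properties into two such intervals, one in $[2,2+4a]$ and one in $[3,3+4a]$. So $\Pi_n$ has $2^n$ disjoint intervals of this kind.

The program $\Pi_n$ has $n+1$ sweeps, ends with a sweep, and uses lists of bounded length. Lemma 6 gives an instance with $O(n)$ jobs for every $\varepsilon>0$. The three properties are witnessed by finitely many strict inequalities, and they are unaffected by adding a common affine function. By (7), they pass to $J(\cdot\mid1)$ and $J(\cdot\mid2)$ when $\varepsilon$ is small enough. ∎

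The lower bounds use exponentially large numbers. By theorem 2(ii), superpolynomial numbers are unavoidable in theorem 3 unless P = PSPACE. Two questions are not settled here: whether two classes remain hard without setups, and whether $J(0)\le Z$ can be decided in polynomial space without a gap.

## References

[1] M. Aicardi, D. Giglio, R. Minciardi. Optimal strategies for multiclass job scheduling on a single machine with controllable processing times. *IEEE Transactions on Automatic Control* 53, 2008.

[2] D. Bertsimas, M. Sim. The price of robustness. *Operations Research* 52, 2004.

[3] I. Cohen, K. Postek, S. Shtern. An adaptive robust optimization model for parallel machine scheduling. arXiv:2102.08677.

[4] J. Fearnley, R. Ibsen-Jensen, R. Savani. One-clock priced timed games are PSPACE-hard. LICS 2020; arXiv:2001.04458.

[5] D. Giglio. Fundamental lemmas for the determination of optimal control strategies for a class of single machine family scheduling problems. Technical report, arXiv:1502.00423.

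[6] D. Giglio. Optimal control strategies for single-machine family scheduling with sequence-dependent batch setup and controllable processing times. *Journal of Scheduling* 18, 2015.

[7] M. Goerigk, S. Lendl, L. Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.

[8] C. Grüne, B. Johannes, J. B. Orlin, L. Wulf. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.

[9] H. N. Psaraftis. A dynamic programming approach for sequencing groups of identical jobs. *Operations Research* 28, 1980.

[10] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. STOC 1973.
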